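\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\est}{\mathsf{Est}}
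\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{The Tradeoff Across Query Angles in Inner-Product Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantizers for inner-product estimation are usually compared by one number,
their variance on the worst query. The single-stage Hadamard quantizer of Lin,
Mirrokni, and Woodruff~\cite{LMW26} is a recent example. In similarity search,
however, close pairs matter more than distant ones. We ask how a budget of $b$
bits per coordinate can be divided among query angles. For unit vectors with
inner product $\rho$, write the mean-squared error as $(1-\rho^2)W(\tau)/d$,
where $\tau=(1-\rho^2)/(1+\rho^2)$. We prove that, as $d\to\infty$, every
encoder and every estimator, linear or not, satisfy
\[
    \int_0^1\frac{\dd\tau}{\tau+W(\tau)}\leq 2b\ln2 ,
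\]
and that a profile $W$ meeting this bound with equality is achievable if and
only if it is \emph{operator monotone}. This determines the optimal rate, at
every bit width, for an infinite-dimensional family of guarantees. For example,
the best constant in $W=c\tau^\beta$ is $c=1/(4^{(1-\beta)b}-1)$ for
$0\le\beta<1$. For every nondecreasing profile the integral gives the optimal
rate within a factor of two. When $W$ is operator monotone on the whole
positive half-line, an exactly unbiased quantizer with one randomized Hadamard
transform approaches the optimum in $O(d\log d)$ time.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An inner-product quantizer replaces a unit vector $x\in\Sph^{d-1}$ by a short
message, from which $\langle x,y\rangle$ is later estimated for a query
$y\in\Sph^{d-1}$. Formally, an $n$-bit \emph{scheme} consists of a random seed
$\omega$, an encoder $\enc(x,\omega)\in\{0,1\}^n$, and a real-valued estimator
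$\widehat\rho=\est(\enc(x,\omega),y,\omega)$. The seed is shared and is not
charged for. Schemes of this kind are used in vector search
\cite{Cha02,GL24} and in key--value cache compression \cite{ZDHM25}, and
closely related ones are used in distributed learning \cite{DRIVE,EDEN}.

Most constructions rotate $x$ at random, round it to a vector $\widehat x$, and
answer $\langle y,\widehat x\rangle$. Building on the dithered quantizer of Feng,
Indyk, Kapralov, Krachun, and Prokhorov~\cite{FIKKP26}, Lin, Mirrokni, and
Woodruff~\cite{LMW26} showed that one randomized Hadamard transform and $b$ bits
per coordinate give an unbiased estimate with variance at most
$(3\pi\sqrt3/2+o(1))4^{-b}/d$ as $b\to\infty$.

A bound of this form hides the dependence on $\rho=\langle x,y\rangle$. The
constant in~\cite{LMW26} comes from a mixed moment $\E[Y^2e^{X^2/3}]$, which
equals $\sqrt3(1+2\rho^2)$ for standard Gaussians with correlation $\rho$. It is
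therefore largest for the closest pairs, which are the ones a search system must
rank correctly. Rescaling $\widehat x$ as in \cite{DRIVE,GL24} makes the variance
proportional to $1-\rho^2$. One can favor close pairs further by keeping fewer
coordinates at higher precision, or by using the query as side information when
decoding. Both devices lose accuracy on distant pairs. The encoder does not know
the query, so one message has to serve all angles, and the object to be
optimized is the whole error curve.

In this work, we prove a conservation law for this curve and determine exactly
when it is tight. The law holds for all encoders and all estimators. The curves
that attain it are the operator monotone functions of L\"owner's
theory~\cite{Low34}. They are realized by quantizers whose cells are ellipsoids,
and the measure in L\"owner's integral representation is the distribution of the
squared axis lengths.

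\subsection{Related work}

\paragraph{Inner products from quantized vectors.}
Alon and Klartag~\cite{AK17} determined, up to constant factors, the number of
bits needed for a given additive error. The relative variance $1/(4^b-1)$ is the
rate--distortion limit for unbiased vector reconstruction; see~\cite{SSR22}.
These bounds do not distinguish between angles. Angle-dependent variances have
been computed for particular schemes, including sign projections~\cite{Cha02},
quantized projections~\cite{LMS14}, and RaBitQ~\cite{GL24}. Guo et
al.~\cite{ScaNN} train codebooks with a loss that favors large inner products.
Balasubramanian, Bhandari, and Kasiviswanathan~\cite{BBK26} study a different use
of the query, namely choosing which stored bits to read.

\paragraph{Distributed correlation estimation.}
The closest lower bounds concern estimating a correlation $\rho$ from an $n$-bit
message, a problem that goes back to Zhang and Berger~\cite{ZB88}. With
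unboundedly many samples, which corresponds to $b\to0$, Hadar and
Shayevitz~\cite{HS19} obtain variance $(1-\rho^2+o(1))/(2n\ln2)$. Hadar, Liu,
Polyanskiy, and Shayevitz~\cite{HLPS19} show that this is optimal in the worst
case over $\rho$. They also show that the best risk near a single known $\rho$ is
asymptotically between $(1-\abs\rho)^2/(2n\ln 2)$ and $(1-\rho^2)^2/(2n\ln2)$,
and they point out that their locally tuned protocol may perform poorly
elsewhere. Our question is what one message can achieve at all correlations
together.

\paragraph{Tools.}
Our lower bound uses the I-MMSE formula of Guo, Shamai, and
Verd\'u~\cite{GSV05} and the Hermite expansion of a Gaussian variance, as in
Houdr\'e and Kagan~\cite{HK95}. Our constructions use channel simulation by
rejection sampling~\cite{HJMR10}, the scale correction of~\cite{DRIVE,GL24}, and
the use of known norms in projection estimates, due to Li, Hastie, and
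Church~\cite{LHC06}. The factor-two upper bound is an application of layered
Wyner--Ziv coding \cite{WZ76,HB85}.

\paragraph{Relation to Lin et al.}
Our fast quantizer keeps the structure of~\cite{LMW26}: one transform, one
stage, and local errors that are centered and uncorrelated. This structure lets
the decoder reweight the coordinates after it sees the query. We replace scalar
rounding by codebooks of constant dimension, whose size grows quickly as the gap
to optimality shrinks. To our knowledge, the conservation law, the
characterization of its equality case, and the ellipsoid quantizer are new.

\subsection{Our results}

The \emph{risk} of a scheme at $\rho$ is
\[
    \cE(\rho)=\sup\bigl\{\E(\widehat\rho-\rho)^2:\
    x,y\in\Sph^{d-1},\ \langle x,y\rangle=\rho\bigr\}.
\]
We parametrize angles by $\tau(\rho)=(1-\rho^2)/(1+\rho^2)$, so that close pairs
have small $\tau$. A \emph{profile} is a continuous function
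$W:(0,1)\to(0,\infty)$. It is \emph{achievable at rate $b$} if, for every
$\eps>0$ and all large $d$, some scheme with at most $(b+\eps)d$ bits satisfies
\begin{equation}
    \cE(\rho)\leq\frac{(1-\rho^2)\,W(\tau(\rho))+\eps}{d}
    \qquad\text{for all }\rho\in[\eps,1-\eps].
    \label{eq:achievable}
\end{equation}
Thus $W/d$ plays the role of the mean-squared error in the angle $\arccos\rho$.
Let $b^*(W)\in[0,\infty]$ be the least rate at which $W$ is achievable, and put
\[
    \cB(W)=\frac1{2\ln2}\int_0^1\frac{\dd\tau}{\tau+W(\tau)} .
\]
A function $f$ on an interval is \emph{operator monotone} if $A\preceq A'$
implies $f(A)\preceq f(A')$ for Hermitian matrices of every size with spectra in
that interval.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $W$ be a profile.
\begin{enumerate}
    \item[(i)] $b^*(W)\geq\cB(W)$.
    \item[(ii)] If $\cB(W)<\infty$, then $b^*(W)=\cB(W)$ if and only if $W$ is
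    operator monotone on $(0,1)$.
    \item[(iii)] If $W$ is nondecreasing, then $b^*(W)\leq2\cB(W)$.
\end{enumerate}
\end{theorem}

The estimators in Theorem~\ref{thm:main} may be biased, nonlinear, and
computationally unbounded. Many natural profiles are operator monotone on all of
$(0,\infty)$. Examples are $\tau^\beta$ for $0\le\beta\le1$, $\ln(1+\tau)$, and
positive combinations of these. For such profiles the optimum is approached by a
fast unbiased scheme.

\begin{theorem}[Single-stage Hadamard quantizer]
\label{thm:fast}
Let $W:(0,\infty)\to(0,\infty)$ be operator monotone with $\cB(W)<\infty$, and
let $\eps>0$. For every sufficiently large power of two $d$, there is a scheme
with at most $(\cB(W)+\eps)d$ bits such that, for all $x,y\in\Sph^{d-1}$ and
$\rho=\langle x,y\rangle$,
\[
    \E\widehat\rho=\rho,
    \qquad
    \E(\widehat\rho-\rho)^2\leq\frac{(1-\rho^2)\,W(\tau(\rho))+\eps}{d},
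\]
where $W(0)$ denotes $W(0+)$. The scheme uses one randomized Hadamard transform.
Encoding a vector and preprocessing a query take $O(d\log d)$ arithmetic
operations, and each estimate takes $O(d)$ more. The implied constants depend
only on $W$ and $\eps$.
\end{theorem}

For instance, at $b$ bits per coordinate and for any $0\le\beta<1$, one can
attain the error curve
\begin{equation}
    \frac{1-\rho^2}{d\,\bigl(4^{(1-\beta)b}-1\bigr)}
    \left(\frac{1-\rho^2}{1+\rho^2}\right)^{\beta},
    \label{eq:power}
\end{equation}
and no achievable profile improves on it at one angle without being worse at
another (Corollary~\ref{cor:examples}). Estimators of the form
$\langle y,\widehat x\rangle$ cannot beat the case $\beta=0$ at any angle
(Proposition~\ref{prop:linear}). For $\beta>0$, the curve \eqref{eq:power} beats
it by an unbounded factor as $\rho\to1$.

All results are for fixed rate as $d\to\infty$. For profiles that are not
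operator monotone, we do not determine $b^*(W)$ exactly.

\subsection{Technical overview}

Let $X$ be uniform on the sphere of radius $\sqrt d$, and model a query by
$Y_t=X+\sqrt t\,Z$ with $Z$ standard Gaussian. Suppose the decoder holds a
function $v$ with $v(Y_t)\approx\langle X,Y_t\rangle$. The gradient of
$y\mapsto\langle X,y\rangle$ is $X$, so we smooth $v$ by a Gaussian of variance
$t-s$ and evaluate its gradient at $Y_s$. This gives an estimate of the whole
vector $X$. If $a_j$ is the normalized energy of the scalar error in Hermite
degree $j$, then the scalar and vector errors are
\[
    \sum_{j\geq1}a_j
    \qquad\text{and}\qquad
    \sum_{j\geq1}j\,(s/t)^{j-1}a_j .
\]
At $s=t/2$ the weights are $1,1,\frac34,\frac12,\dots$. Hence estimating one
inner product from a query with noise $t$ is at least as hard as reconstructing
$X$ from a query with noise $t/2$. The I-MMSE formula bounds the total
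improvement in reconstruction error, over all noise levels, by the message
length. This yields the conservation law.

The comparison loses nothing in degrees one and two, and it loses a constant
fraction in every higher degree. In the equality case, the error functions are
therefore nearly quadratic. Their Hessians at different noise levels have a Gram
matrix, and the orthogonality principle identifies its entries as the divided
differences of the reconstruction error curve. A Gram matrix is positive
semidefinite, and this is L\"owner's criterion for operator monotonicity.

Conversely, an operator monotone profile corresponds to a reconstruction error
curve of the form $\int s\lambda/(s+\lambda)\,\alpha(\mathrm{d}\lambda)$. This is
the curve of a Gaussian whose covariance has spectrum $\alpha$. We choose the
message so that the conditional law of the input is essentially such a Gaussian,
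and we estimate $\rho$ from a quadratic form in the query. If no eigenvalue
exceeds one, the axes can be fixed in advance. The scheme then amounts to giving
different coordinates different numbers of bits.

\section{Preliminaries}
\label{sec:preliminaries}

Norms are Euclidean for vectors and Frobenius for matrices and tensors. Mutual
information is measured in nats. For $s>0$ we write $\tau_s=s/(1+s)$. To a
profile $W$ we associate the function
\begin{equation}
    m(s)=\left(\frac1{\tau_s}+\frac1{W(\tau_s)}\right)^{-1},\qquad s>0.
    \label{eq:m}
\end{equation}
Since $\tau_s-m(s)=\tau_s^2/(\tau_s+W(\tau_s))$ and
$\mathrm{d}\tau_s/\tau_s^2=\mathrm{d}s/s^2$,
\begin{equation}
    2\ln2\cdot\cB(W)=\int_0^\infty\bigl(\tau_s-m(s)\bigr)\frac{\dd s}{s^2}.
    \label{eq:B-m}
\end{equation}

\subsection{Gaussian smoothing}

Let $Z\sim\cN(0,I_d)$ and $P_sg(y)=\E g(y+\sqrt sZ)$. For measurable $g,h$ of
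polynomial growth, Parseval's identity for Hermite polynomials reads
\begin{equation}
    \E\bigl[g(\sqrt sZ)\,h(\sqrt sZ)\bigr]
    =\sum_{j\geq0}\frac{s^j}{j!}
      \bigl\langle\nabla^jP_sg(0),\nabla^jP_sh(0)\bigr\rangle .
    \label{eq:parseval}
\end{equation}
For a bounded random vector $X$ independent of $Z$, the I-MMSE
formula~\cite{GSV05} states that
\begin{equation}
    I(X;X+\sqrt{s_0}Z)=\frac12\int_{s_0}^\infty
    \E\norm[\big]{X-\E[X\mid X+\sqrt sZ]}^2\,\frac{\dd s}{s^2}.
    \label{eq:immse}
\end{equation}

\subsection{Operator monotone functions}

The \emph{L\"owner matrix} of $f$ at distinct points $s_1,\dots,s_p$ has
off-diagonal entries $(f(s_i)-f(s_l))/(s_i-s_l)$ and diagonal entries $f'(s_i)$.
We use the following classical results \cite{Low34,Sim19,SSV12}.

\begin{fact}[L\"owner]
\label{fact:loewner}
For a real function $f$ on an open interval $I$, the following are equivalent:
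(a) $f$ is operator monotone; (b) $f$ is $C^1$ and all its L\"owner matrices are
positive semidefinite; (c) $f$ extends holomorphically to
$(\mathbb C\setminus\R)\cup I$, with nonnegative imaginary part on the upper
half-plane.

A function $f:(0,\infty)\to(0,\infty)$ is operator monotone if and only if
\begin{equation}
    f(s)=a+a's+\int_{(0,\infty)}\frac{s\lambda}{s+\lambda}\,\alpha(\mathrm d\lambda)
    \label{eq:representation}
\end{equation}
for some $a,a'\geq0$ and some positive measure $\alpha$. In that case $s/f(s)$ is
also operator monotone.
\end{fact}

By (c) and the identity theorem, a function that is operator monotone near every
point of $I$ is operator monotone on $I$. The class is closed under sums,
compositions, and pointwise limits. It contains $u\mapsto-1/u$ on each half-line,
the map $s\mapsto\tau_s$, and the inverse of that map.

\begin{lemma}[Spectrum of a profile]
\label{lem:spectrum}
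A profile $W$ is operator monotone on $(0,1)$ if and only if the function $m$ in
\eqref{eq:m} is operator monotone on $(0,\infty)$. If this holds and
$\cB(W)<\infty$, there is a probability measure $\alpha$ on $(0,\infty)$ with mean
at most one such that
\begin{equation}
    m(s)=\int\frac{s\lambda}{s+\lambda}\,\alpha(\mathrm d\lambda),
    \qquad
    \cB(W)=\frac12\int\log_2\frac1\lambda\,\alpha(\mathrm d\lambda).
    \label{eq:spectrum}
\end{equation}
If $W$ is moreover positive and operator monotone on $(0,\infty)$, then $\alpha$
can be taken on $(0,1]$.
\end{lemma}

\begin{proof}
If $W$ is operator monotone, so is $-1/m=-1/\tau_s-1/W(\tau_s)$, and hence so is
$m$. Conversely, if $m$ is operator monotone, write $s/m(s)$ in the form
\eqref{eq:representation} with data $a,a',\alpha'$. We have $a\geq1$ because
$m(s)\leq s$. Then
\[
    -\frac1{W(\tau_s)}=1+\frac1s-\frac1{m(s)}
    =1-a'-\frac{a-1}{s}-\int\frac{\lambda}{s+\lambda}\,\alpha'(\mathrm d\lambda)
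\]
is operator monotone in $s$, so $W$ is operator monotone.

Now apply \eqref{eq:representation} to $m$. The bound $m(s)\leq\min\{s,1\}$
forces $a=a'=0$, and it shows that the mass and the first moment of $\alpha$ are
at most one. As $s\to0$, the ratio $m(s)/s$ tends to the mass of $\alpha$, so
finiteness of \eqref{eq:B-m} forces mass one. For each $\lambda$,
\[
    \int_0^\infty\Bigl(\tau_s-\frac{s\lambda}{s+\lambda}\Bigr)\frac{\dd s}{s^2}
    =\ln\frac1\lambda ,
\]
and the integrand has constant sign. The contribution of $\lambda>1$ is finite
because $\alpha$ has finite mean. Tonelli's theorem, applied separately on
$\{\lambda\le 1\}$ and $\{\lambda>1\}$, gives the formula for $\cB(W)$.

For the last claim, $(1/\tau+1/W(\tau))^{-1}$ is operator monotone on
$(0,\infty)$ and at most $\tau$. By \eqref{eq:representation}, it is an integral
of the functions $(1/\tau+1/N)^{-1}$ over $N\in(0,\infty]$. At $\tau=\tau_s$ such
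a function equals $s\lambda/(s+\lambda)$, where $1/\lambda=1+1/N\geq1$.
\end{proof}

A \emph{finite spectrum} is a probability measure
$\alpha=\sum_{j=1}^J\alpha_j\delta_{\lambda_j}$ on $(0,\infty)$ with dyadic
rational weights and mean $\bar\lambda<1$. Define $m_\alpha$ by the first formula
in \eqref{eq:spectrum}. Jensen's inequality gives $m_\alpha(s)<\tau_s$, so
\eqref{eq:m} determines a profile $W_\alpha$. By the proof above, $W_\alpha$ is
operator monotone and $\cB(W_\alpha)=\frac12\sum_j\alpha_j\log_2(1/\lambda_j)$.

\begin{lemma}[Finite spectra suffice]
\label{lem:finite}
Let $W$ be an operator monotone profile with $\cB(W)<\infty$. There is a sequence
of finite spectra along which $\cB(W_\alpha)\to\cB(W)$ and $W_\alpha\to W$
locally uniformly on $(0,1)$. If $W$ is positive and operator monotone on
$(0,\infty)$, the spectra can be taken in $(0,1)$, and then
$\tau W_\alpha(\tau)\to\tau W(\tau)$ uniformly on $(0,1)$.
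\end{lemma}

\begin{proof}
Draw $\lambda$ from the measure in Lemma~\ref{lem:spectrum}. For $0<h\le1/2$,
round $(1-h)\min\{\lambda,1/h\}$ down to a multiple of $h^2$, and replace the
result by $h^2$ if it is zero. The resulting variable $\lambda_h$ takes finitely
many values and has mean at most $1-h+h^2<1$. It satisfies
$\min\{\lambda,1\}/4\leq\lambda_h\leq\lambda+1$ and tends to $\lambda$ as $h\to0$.
Dominated convergence gives $\E\ln\lambda_h\to\E\ln\lambda$ and
$\E\abs{\lambda_h-\lambda}\to0$. Since $s\lambda/(s+\lambda)$ is $1$-Lipschitz in
$\lambda$, we get $m_\alpha\to m$ uniformly. A sufficiently small perturbation
makes the weights dyadic. The formula $W=\tau m/(\tau-m)$ now gives locally
uniform convergence.

In the second case $\lambda\leq1$, so $\lambda_h<1$. Also $W\le W(1)<\infty$, so
$\tau-m$ is bounded below on each interval $[\tau_0,1)$, and the convergence is
uniform there. On $(0,\tau_0]$ the nondecreasing functions $W$ and $W_\alpha$ are
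eventually at most $W(1)+1$. Letting $\tau_0\to0$ finishes the proof.
\end{proof}

\subsection{Cap quantizers}

A cap of angular radius $\theta\leq\pi/2$ in $\Sph^{p-1}$ has normalized measure
at most $\sin^{p-1}\theta$. Conversely, for fixed $\lambda\in(0,1)$ there is a set
$\mathcal C\subset\Sph^{p-1}$ with
$\log_2\abs{\mathcal C}\leq\frac p2\log_2(1/\lambda)+o(p)$ such that every unit
vector has inner product at least $\sqrt{1-\lambda}$ with some element of
$\mathcal C$~\cite{Wyn67}.

Apply a Haar-random orthogonal map to $\mathcal C$. For $z\neq0$, let $c$ be the
rotated codeword that maximizes $\langle c,z\rangle$, and put
$\Q(z)=\gamma c$ with scale $\gamma=\norm z^2/\langle c,z\rangle$. Put $\Q(0)=0$.
We call $\Q$ the \emph{cap quantizer} with noise $N=\lambda/(1-\lambda)$. The
error $\Q(z)-z$ is orthogonal to $z$ and has squared norm at most $N\norm z^2$.
Its law is invariant under the orthogonal maps that fix $z$. Hence, for $p\ge2$,
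every $w\in\R^p$, and every $\rho\in\R$,
\begin{equation}
    \E\Q(z)=z,
    \qquad
    \E\langle w,\Q(z)-z\rangle^2\leq\frac{N}{p-1}\norm z^2\norm{w-\rho z}^2 .
    \label{eq:cap}
\end{equation}

\section{Reconstruction from inner-product estimates}
\label{sec:lower}

Throughout this section and the next, $W$ is achievable at a finite rate $b$. A
diagonal argument gives a sequence of schemes with $n\leq(b+o(1))d$ bits and
$d\,\cE(\rho)\leq(1-\rho^2)W(\tau(\rho))+o(1)$, locally uniformly on $(0,1)$.
Clipping does not increase the risk, so we assume $\abs{\est}\leq1$.

Let $X$ be uniform on $\sqrt d\,\Sph^{d-1}$, and let $X$, $\omega$, and $Z$ be
independent. Define
\[
    M=\bigl(\enc(X/\sqrt d,\omega),\omega\bigr),\qquad
    Y_s=X+\sqrt sZ,\qquad
    m_d(s)=\frac1d\,\E\norm[\big]{X-\E[X\mid M,Y_s]}^2 .
\]
The function $m_d$ is nondecreasing, since noise can be added to $Y_s$. The
estimate $Y_s/(1+s)$ shows that $m_d(s)\leq\tau_s$.

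\subsection{The bit budget}

\begin{lemma}[Budget]
\label{lem:budget}
For every $s_0>0$,
\[
    \int_{s_0}^\infty\bigl(\tau_s-m_d(s)\bigr)\frac{\dd s}{s^2}
    \leq\frac2d\Bigl(n\ln2+\frac1{s_0}\Bigr).
\]
\end{lemma}

\begin{proof}
Since $\E\norm{Y_{s_0}}^2=d(1+s_0)$, we have
$I(X;Y_{s_0})=\frac d2\ln(1+1/s_0)-\Delta$, where $\Delta$ is the relative entropy
of $Y_{s_0}$ with respect to $\cN(0,(1+s_0)I_d)$. Write $X=\sqrt d\,G/\norm G$
with $G$ standard Gaussian. Joint convexity of relative entropy gives
\[
    \Delta\leq\frac{\E\norm{X-G}^2}{2s_0}
    \leq\frac{\E(\norm G^2-d)^2}{2s_0d}=\frac1{s_0}.
\]
Also $I(X;Y_{s_0})\leq I(X;M)+I(X;Y_{s_0}\mid M)$ and $I(X;M)\leq n\ln2$. Apply
\eqref{eq:immse} conditionally on $M$, and use
$\int_{s_0}^\infty\tau_ss^{-2}\dd s=\ln(1+1/s_0)$.
\end{proof}

\subsection{Halving the noise}

Fix $t>0$ and a measurable function $v(M,y)$ with
$\abs{v(M,y)}\leq C(1+\norm y^2)$. Define
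\begin{equation}
    r=\frac1{dt}\,\E\Var\bigl(\langle X,Y_t\rangle-v(M,Y_t)\bigm|X,M\bigr),
    \qquad
    \widehat X(s)=\nabla P_{t-s}v(M,Y_s)\quad(0<s<t),
    \label{eq:r}
\end{equation}
where smoothing and differentiation act on $y$. Put
$f(z)=\langle X,X+z\rangle-v(M,X+z)$, and set
\[
    T_j=\nabla^jP_tf(0),\qquad a_j=\frac{t^{j-1}}{d\,j!}\,\E\norm{T_j}^2 .
\]

\begin{lemma}[Halving lemma]
\label{lem:halving}
For $0<s<t$,
\begin{equation}
    r=\sum_{j\geq1}a_j,
    \qquad
    \frac1d\,\E\norm{X-\widehat X(s)}^2=\sum_{j\geq1}j\,(s/t)^{j-1}a_j .
    \label{eq:two-series}
\end{equation}
Consequently,
\begin{equation}
    m_d(t/2)\leq\frac1d\,\E\norm{X-\widehat X(t/2)}^2
    \leq r-\frac14\sum_{j\geq3}a_j .
    \label{eq:halving}
\end{equation}
\end{lemma}

\begin{proof}
Condition on $(X,M)$. The first identity is \eqref{eq:parseval} at variance $t$
with $g=h=f$, after removing the term $j=0$. Next,
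$X-\widehat X(s)=\nabla P_{t-s}f(\sqrt sZ)$. Apply \eqref{eq:parseval} at
variance $s$ to each coordinate of this gradient. Since $P_sP_{t-s}=P_t$, the
result is $\sum_{j\geq1}s^{j-1}\norm{T_j}^2/(j-1)!$, which gives the second
identity.

The first inequality in \eqref{eq:halving} holds because $\widehat X(t/2)$ is a
function of $(M,Y_{t/2})$. The second holds because $j2^{1-j}$ equals $1$ for
$j=1,2$ and is at most $3/4$ for $j\geq3$.
\end{proof}

\subsection{From risk to conditional variance}

The norm of $Y_t$ carries some information about $\langle X,Y_t\rangle$ even
without a message. We combine it with the given estimator.

\begin{lemma}[Combined estimator]
\label{lem:combined}
For each $d$ and $s>0$ there is a function $v_{d,s}$ as above such that its
conditional variance $r_d(s)$, defined by \eqref{eq:r} with $t=2s$, satisfies
\begin{equation}
    \limsup_{d\to\infty}\int_Kr_d(s)\frac{\dd s}{s^2}
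    \leq\int_Km(s)\frac{\dd s}{s^2}
    \label{eq:combined}
\end{equation}
for every compact interval $K\subset(0,\infty)$.
\end{lemma}

\begin{proof}
All estimates below are uniform over $s\in K$. Put $t=2s$,
$\rho_t=(1+t)^{-1/2}$, and $\tau=\tau_s$. Then $\tau=t/(2+t)=\tau(\rho_t)$.
Abbreviate $W=W(\tau)$, and write $\est(M,\cdot)$ for the estimator. Define
\[
    v^{(1)}(M,y)=\sqrt d\,\norm y\,\est(M,y/\norm y),
    \qquad
    v^{(2)}(y)=\frac{\norm y^2}{2+t},
\]
with $v^{(1)}(M,0)=0$. Let $v_{d,s}=\theta v^{(1)}+(1-\theta)v^{(2)}$, where
$\theta=\tau/(\tau+W)$.

Let $e(y)=\langle X,y\rangle-v^{(1)}(M,y)$. The cosine of the angle between $X$
and $Y_t$ is within $d^{-1/4}$ of $\rho_t$, except with probability
$e^{-\Omega(\sqrt d)}$. The seed is independent of $(X,Y_t)$, and
$\abs{e(y)}\leq2\sqrt d\norm y$ always. The risk bound therefore gives
\begin{equation}
    \E e(Y_t)^2\leq\E\norm{Y_t}^2\,(1-\rho_t^2)W+o(d)=dtW+o(d).
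    \label{eq:e-variance}
\end{equation}
Up to an additive constant, $\langle X,Y_t\rangle-v^{(2)}(Y_t)$ equals
\[
    \Xi=\tau\bigl(\sqrt t\,\langle X,Z\rangle-(\norm Z^2-d)\bigr),
    \qquad\text{and}\qquad
    \E\Xi^2=\tau^2(t+2)d=dt\tau .
\]
Since $\theta^2W+(1-\theta)^2\tau=m(s)$,
\begin{equation}
    r_d(s)\leq\frac{\E\bigl(\theta e(Y_t)+(1-\theta)\Xi\bigr)^2}{dt}
    \leq m(s)+\frac{2\theta(1-\theta)}{dt}\,\E[e(Y_t)\,\Xi]+o(1).
    \label{eq:cross}
\end{equation}

It remains to show that the cross term averages out. Let $\mu(t)=\E e(Y_t)$.
Differentiating the Gaussian density gives
\[
    2t\mu'(t)=\E\bigl[e(Y_t)(\norm Z^2-d)\bigr].
\]
The function $e$ is positively homogeneous, so $\E e(aY_t)=a\mu(t)$ for $a>0$.
Differentiating the density of $\cN(aX,a^2tI_d)$ at $a=1$ gives
\[
    \mu(t)=\E\bigl[e(Y_t)\bigl(\norm Z^2-d+\langle X,Z\rangle/\sqrt t\bigr)\bigr].
\]
Together these yield $\E[e(Y_t)\Xi]=\tau t\bigl(\mu(t)-2(1+t)\mu'(t)\bigr)$. By
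\eqref{eq:e-variance} and Cauchy--Schwarz, $\mu=O(\sqrt d)$ and $\mu'=O(d)$. Thus
$\mu'/d$ is bounded, and its integral over each subinterval tends to zero.
Approximation by step functions shows that $\int_K\phi(s)\mu'(2s)\dd s=o(d)$ for
every continuous $\phi$. Integrating \eqref{eq:cross} proves the lemma.
\end{proof}

\begin{proposition}[Conservation law]
\label{prop:conservation}
If $W$ is achievable at rate $b$, then $\cB(W)\leq b$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:halving} gives $m_d\leq r_d$. By Lemmas~\ref{lem:combined}
and~\ref{lem:budget}, every compact interval $K$ satisfies
\begin{equation}
    \int_K(\tau_s-m(s))\frac{\dd s}{s^2}
    \leq\liminf_{d\to\infty}\int_K(\tau_s-m_d(s))\frac{\dd s}{s^2}
    \leq2b\ln2 .
    \label{eq:chain}
\end{equation}
Let $K$ exhaust $(0,\infty)$ and use \eqref{eq:B-m}.
\end{proof}

\section{The equality case}
\label{sec:rigidity}

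\begin{proposition}[Rigidity]
\label{prop:rigidity}
If $W$ is achievable at rate $b=\cB(W)<\infty$, then $W$ is operator monotone on
$(0,1)$.
\end{proposition}

We first show that the inequalities of Section~\ref{sec:lower} are tight at
almost every noise level.

\subsection{Pointwise tightness}

\begin{lemma}[Tightness]
\label{lem:tight}
Suppose $b=\cB(W)$. Then $m_d(s)\to m(s)$ for every $s>0$, so $m$ is
nondecreasing. Along a subsequence of dimensions, $r_d(s)-m_d(s)\to0$ for almost
every $s$.
\end{lemma}

\begin{proof}
All integrals are with respect to $s^{-2}\dd s$. Let $K\subset K'$ be compact
intervals. Apply Lemma~\ref{lem:budget} on $K'$, and apply the first inequality
of \eqref{eq:chain} to the two components of $K'\setminus K$. This gives
\[
    \limsup_{d\to\infty}\int_K(\tau_s-m_d)\leq2b\ln2-\int_{K'\setminus K}(\tau_s-m).
\]
As $K'$ exhausts $(0,\infty)$, the right side tends to $\int_K(\tau_s-m)$ by
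\eqref{eq:B-m}. Hence $\liminf\int_Km_d\geq\int_Km$. Together with $m_d\leq r_d$
and \eqref{eq:combined}, this shows that
\[
    \int_Km_d\to\int_Km
    \qquad\text{and}\qquad
    \int_K(r_d-m_d)\to0 .
\]
By monotonicity, $m_d(s)$ lies between the weighted averages of $m_d$ over
$[s-h,s]$ and $[s,s+h]$. Since $m$ is continuous, the first limit gives
$m_d(s)\to m(s)$. The second limit says that $r_d-m_d\ge0$ tends to zero locally
in $L^1$, so a subsequence tends to zero almost everywhere.
\end{proof}

\subsection{Proof of rigidity}

\begin{proof}[Proof of Proposition~\ref{prop:rigidity}]
Pass to the subsequence in Lemma~\ref{lem:tight}. Call $s$ \emph{good} if
$r_d(s)-m_d(s)\to0$ and $m$ is differentiable at $s$. Almost every $s$ is good.

Fix $a>0$ and distinct good points $s_1,\dots,s_p\in(a,2a)$. Apply
Lemma~\ref{lem:halving} to $v_{d,s_i}$ with $t=2s_i$, and mark the resulting
objects by a superscript $i$. The error $E^i(s)=X-\widehat X^i(s)$ is defined for
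every $s\in(a,2a)$, because $s<2s_i$. By \eqref{eq:two-series} and
\eqref{eq:halving},
\begin{equation}
    \sum_{j\ge1}a^i_j=O(1),\qquad
    \sum_{j\geq3}a_j^i\to0,\qquad
    \frac1d\,\E\norm{E^i(s_i)}^2-m_d(s_i)\to0 .
    \label{eq:near-optimal}
\end{equation}
Consider the two Gram matrices
\[
    A_{il}=\frac1d\,\E\langle T_1^i,T_1^l\rangle,
    \qquad
    L_{il}=\frac1d\,\E\langle T_2^i,T_2^l\rangle .
\]
For fixed $s\in(a,2a)$, the weights $j(s/2s_i)^{j-1}$ are bounded in $j$. Hence
$\E\norm{E^i(s)}^2=O(d)$. Moreover, \eqref{eq:parseval}, Cauchy--Schwarz, and
\eqref{eq:near-optimal} give
\begin{equation}
    \frac1d\,\E\langle E^i(s),E^l(s)\rangle
    =\sum_{j\geq1}\frac{s^{j-1}}{d\,(j-1)!}\,\E\langle T^i_j,T^l_j\rangle
    =A_{il}+sL_{il}+o(1).
    \label{eq:affine}
\end{equation}

Take $s=s_i$ and let $E^*=X-\E[X\mid M,Y_{s_i}]$. Each difference $E^l(s_i)-E^*$
is a function of $(M,Y_{s_i})$, so it is orthogonal to $E^*$. Thus
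$\E\langle E^*,E^l(s_i)\rangle=d\,m_d(s_i)$ for every $l$, and
\eqref{eq:near-optimal} gives $\E\norm{E^i(s_i)-E^*}^2=o(d)$. Substituting into
\eqref{eq:affine},
\[
    A_{il}+s_iL_{il}=m(s_i)+o(1)\qquad\text{for all }i,l.
\]
Both matrices are symmetric. Exchanging $i$ and $l$ and subtracting gives
\[
    L_{il}\to\frac{m(s_i)-m(s_l)}{s_i-s_l}\qquad(i\neq l).
\]
On the diagonal, \eqref{eq:affine} gives $A_{ii}+sL_{ii}\geq m_d(s)-o(1)$. Hence
$(s-s_i)L_{ii}\geq m(s)-m(s_i)-o(1)$ for every $s\in(a,2a)$. Letting $s$ approach
$s_i$ from both sides shows that $L_{ii}\to m'(s_i)$. The L\"owner matrix of $m$ at
$s_1,\dots,s_p$ is therefore a limit of Gram matrices, so it is positive
semidefinite.

To remove the restriction to good points, let $m_h$ be the convolution of $m$ with
a smooth probability density $\phi_h$ supported on $[-h,h]$. For any distinct
points in $(a+h,2a-h)$, almost every common translate consists of good points.
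Since $m$ is nondecreasing, $m_h'\geq m'*\phi_h$. Each L\"owner matrix of $m_h$ is
thus an average of positive semidefinite matrices plus a nonnegative diagonal
matrix. By Fact~\ref{fact:loewner}, $m_h$ is operator monotone on $(a+h,2a-h)$.
Letting $h\to0$ shows that $m$ is operator monotone on $(a,2a)$. Since $a$ is
arbitrary, $m$ is operator monotone on $(0,\infty)$, and
Lemma~\ref{lem:spectrum} completes the proof.
\end{proof}

\section{The quantizers and their errors}
\label{sec:upper}

Throughout this section, $\sigma=1-\rho^2$. Implied constants may depend on the
spectrum or profile under discussion and on $\eps$.

\subsection{Ellipsoid quantizer}

\begin{proposition}[Achieving a finite spectrum]
\label{prop:ellipsoid}
For every finite spectrum $\alpha$, the profile $W_\alpha$ is achievable at rate
$\cB(W_\alpha)$.
\end{proposition}

\begin{proof}
\emph{The model.}
Let $\Pi_1,\dots,\Pi_J$ project onto the parts of a uniformly random orthogonal
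decomposition of $\R^d$ with dimensions $d_j=\alpha_jd+O(1)$. Given the
decomposition, let
\[
    c\sim\cN\bigl(0,(1-\bar\lambda)I_d\bigr),\qquad
    \xi\sim\cN\Bigl(0,\sum_j\lambda_j\Pi_j\Bigr)
\]
be independent. Put $G=c+\xi$ and $\Theta=(c,\Pi_1,\dots,\Pi_J)$. The joint law is
rotation invariant, so $R=\norm G$ is independent of the uniform direction $G/R$.

Let $p$ denote the marginal and conditional densities of $G$, let $\varphi$ be the
standard Gaussian density, and put $\ell(g,\Theta)=p(g\mid\Theta)/p(g)$. Then
\[
    \ln\frac{p(G\mid\Theta)}{\varphi(G)}
    =\frac12\sum_jd_j\ln\frac1{\lambda_j}
     +\frac12\Bigl(\norm G^2-\sum_j\frac{\norm{\Pi_j\xi}^2}{\lambda_j}\Bigr).
\]
Both terms in parentheses are sums of scaled chi-squared variables with total mean
$d+O(1)$. Also $\E[\varphi(G)/p(G)]=1$. Chi-squared concentration and Markov's
inequality give
\begin{equation}
    \Pr[\ell(G,\Theta)>\Lambda]\leq e^{-\Omega(d)},
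    \qquad\Lambda=2^{(\cB(W_\alpha)+\eps/2)d}.
    \label{eq:density}
\end{equation}

\emph{Encoding.}
The seed contains $\lceil d\Lambda\rceil$ independent copies $\Theta_i$ of
$\Theta$. On input $x$, the encoder samples $R$ and sets $g=Rx$. It accepts each
$\Theta_i$ independently with probability
$\ell(g,\Theta_i)\mathbf 1\{\ell(g,\Theta_i)\leq\Lambda\}/\Lambda$. It sends the
first accepted index, or the index $1$ if none is accepted.

Let $q=\Pr[\ell\leq\Lambda\mid G=g]$. Each copy is accepted with probability
$q/\Lambda$, and an accepted copy has the law of $\Theta$ given $G=g$ and
$\ell\le\Lambda$. So the selected copy is within total variation distance
$1-q+e^{-dq}$ of the law of $\Theta$ given $G=g$. The number $q$ depends only on
$R$, so by \eqref{eq:density} this distance has mean $e^{-\Omega(d)}$ for every
$x$. The final estimate will be clipped to $[-1,1]$, and we may therefore assume
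that the selected $\Theta$ has exactly this conditional law.

Put $c'=c/R$ and $\xi'=x-c'$. The encoder also sends $R/\sqrt d$ and the $J$
numbers $\norm{\Pi_j\xi'}^2$. Each is truncated at a large constant and rounded to
a positive multiple of $1/d$. This adds $O(\log d)$ bits. On the event used below,
the rounding changes the estimate by $O(1/d)$, and we suppress it.

\emph{Estimation.}
For $r\in(0,1)$, put $s=(1-r^2)/(2r^2)$, so that $\tau_s=\tau(r)$. Define
\begin{gather*}
    \kappa_j(r)=\frac{s}{s+\lambda_j},\qquad
    \eta(r)=\sum_j\alpha_j\kappa_j(r)(1-\lambda_j),\\
    F_j(r)=\norm{\Pi_j(y-rc')}^2-r^2\norm{\Pi_j\xi'}^2-(1-r^2)\alpha_j .
\end{gather*}
With $m=m_\alpha(s)$ and $\bar\kappa=\sum_j\alpha_j\kappa_j$, we have
\begin{equation}
    \sum_j\alpha_j\kappa_j\lambda_j=s(1-\bar\kappa)=m,
    \qquad
    \eta=\bar\kappa-m=1-\frac m{\tau_s}=\frac{m}{W_\alpha(\tau_s)}>0 .
    \label{eq:kappa}
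\end{equation}
The decoder forms the pilot estimate $r=\langle c',y\rangle/(1-\bar\lambda)$,
clipped to $[\eps/2,1-\eps/2]$. It returns
\[
    \widehat\rho=r-\frac{\sum_j\kappa_j(r)F_j(r)}{2r\,\eta(r)},
\]
clipped to $[-1,1]$.

\emph{Error.}
Fix $\rho\in[\eps,1-\eps]$. By rotation invariance we may take $x=G/R$ and
$y=\rho x+\sqrt\sigma\,u$, where $u$ is uniform on the unit sphere of $x^\perp$
given $(G,\Theta)$. By Gaussian concentration, the following event has probability
$1-o(1/d)$: we have $R/\sqrt d=1+O(d^{-1/3})$, and for each $j$ the Gram matrix of
$(\Pi_jc',\Pi_j\xi',\Pi_ju)$ is
$\alpha_j\diag(1-\bar\lambda,\lambda_j,1)+O(d^{-1/3})$.

On this event $r=\rho+O(d^{-1/3})$. Since $y-\rho c'=\rho\xi'+\sqrt\sigma\,u$,
\begin{align*}
    F_j(\rho)&=2\rho\sqrt\sigma\,\langle\Pi_j\xi',u\rangle
               +\sigma\bigl(\norm{\Pi_ju}^2-\alpha_j\bigr)=O(d^{-1/3}),\\
    F_j'(\rho)&=2\rho\,\alpha_j(1-\lambda_j)+O(d^{-1/3}),
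\end{align*}
and $F_j''=O(1)$. From now on, evaluate $s,\kappa_j,\eta,m$ at $\rho$, and put
$K=\sum_j\kappa_j\Pi_j$. Taylor expansion gives
\[
    \widehat\rho-\rho=-\frac{S}{2\rho\eta}+O(d^{-2/3}),
    \qquad
    S=2\rho\sqrt\sigma\,\langle K\xi',u\rangle+\sigma(u^\top Ku-\bar\kappa).
\]
Condition on $(G,\Theta)$ satisfying the part of the event that does not involve
$u$. The two terms of $S$ are odd and even in $u$, so their product has mean zero.
The second and fourth moments of a uniform unit vector give
\begin{align*}
    \E_u\langle K\xi',u\rangle^2
      &=\frac{\norm{K\xi'}^2-\langle K\xi',x\rangle^2}{d-1}
       =\frac1d\Bigl(\sum_j\alpha_j\kappa_j^2\lambda_j-m^2+o(1)\Bigr),\\
    \E_u(u^\top Ku-\bar\kappa)^2
      &=\frac2d\Bigl(\sum_j\alpha_j\kappa_j^2-\bar\kappa^2+o(1)\Bigr).
\end{align*}
Using $\sigma=2\rho^2s$, the identity $\kappa_j^2(\lambda_j+s)=s\kappa_j$, and
\eqref{eq:kappa}, we obtain
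\[
    d\,\E_uS^2=4\rho^2\sigma\bigl(s\bar\kappa-s\bar\kappa^2-m^2\bigr)+o(1)
    =4\rho^2\sigma\,m\eta+o(1).
\]
Hence $d\,\E(\widehat\rho-\rho)^2\leq\sigma m/\eta+o(1)
=\sigma W_\alpha(\tau(\rho))+o(1)$, uniformly over $\rho\in[\eps,1-\eps]$.
\end{proof}

\subsection{Single-stage Hadamard quantizer}

Now let $\alpha$ be a finite spectrum in $(0,1)$, and put
$N_j=\lambda_j/(1-\lambda_j)$. Then
$m_\alpha(s)=\sum_j\alpha_j(1/\tau_s+1/N_j)^{-1}$, which is equivalent to
\begin{equation}
    \frac1{\tau+W_\alpha(\tau)}=\sum_j\frac{\alpha_j}{\tau+N_j}.
    \label{eq:harmonic}
\end{equation}
This formula extends $W_\alpha$ continuously to $[0,1]$.

Let $k\leq d$ be powers of two such that each $k_j=\alpha_jk$ is an integer at
least $2$. Let $H$ be the normalized Walsh--Hadamard matrix, $D$ a diagonal matrix
of random signs, and $\Gamma$ a uniform permutation matrix. Let $O$ be block
diagonal with Haar-random orthogonal $k\times k$ blocks $O_l$. All of these are
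independent. Cut each block of $k$ coordinates into segments of lengths
$k_1,\dots,k_J$. For $z\in\R^d$, write $z_l$ for block $l$ of $O\Gamma HDz$, and
$z_{lj}$ for its $j$th segment.

In Algorithm~\ref{alg:fast}, rounding a number $a$ with step $h$ means replacing it
by $h\lfloor a/h+U\rfloor$, with $U$ uniform on $[0,1)$. The offsets $U$ are
independent of all other randomness. As in~\cite{LMW26}, they need only be pairwise
independent of each other.

\begin{algorithm}[ht]
\caption{Single-stage Hadamard quantizer with unequal bit widths}
\label{alg:fast}
\begin{algorithmic}[1]
\Procedure{$\enc$}{$x$}
    \For{each block $l$ and each $j\le J$}
        \State Apply an independent cap quantizer with noise $N_j$ to $x_{lj}$,
        obtaining $\gamma_{lj}c_{lj}$.
        \State Round $\gamma_{lj}$ to $\widehat\gamma_{lj}$ with step
        $k^{-1/4}d^{-1/2}$.
    \EndFor
    \State For each $j$, round $\sum_l\norm{x_{lj}}^2$ to $\widehat\nu_j$ with
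    step $1/d$.
    \State \Return the indices of the $c_{lj}$, the $\widehat\gamma_{lj}$ in
    unary, and the $\widehat\nu_j$.
\EndProcedure
\Statex
\Procedure{$\est$}{message, query $y$, guess $r\in[-1,1]$}
    \State $\tau\gets\tau(r)$, \quad $\chi\gets r/(1+r^2)$, \quad
    $w_j\gets(\tau+W_\alpha(\tau))/(\tau+N_j)$ for each $j$.
    \State \Return $\widehat\rho_r=2\chi+\sum_jw_j\Bigl(\sum_l
    \widehat\gamma_{lj}\langle c_{lj},y_{lj}\rangle
    -\chi\widehat\nu_j-\chi\sum_l\norm{y_{lj}}^2\Bigr)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Length, mean, and variance]
\label{prop:fast}
Every message of Algorithm~\ref{alg:fast} has at most
$(\cB(W_\alpha)+o_k(1))d+O(\log d)$ bits. There is a continuous function $\Psi$ on
$[-1,1]^2$, depending only on $\alpha$, with
$\Psi(\rho,\rho)=\sigma W_\alpha(\tau(\rho))$, such that for all unit $x,y$ and
every fixed $r$,
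\[
    \E\widehat\rho_r=\rho,\qquad
    d\Var(\widehat\rho_r)\leq\Psi(r,\rho)+O(k^{-1/2}).
\]
\end{proposition}

\begin{proof}
The indices take $\frac dk\sum_j\bigl(\frac{k_j}2\log_2(1/\lambda_j)+o(k)\bigr)$
bits. We have $\gamma_{lj}\leq\norm{x_{lj}}/\sqrt{1-\lambda_j}$, and
Cauchy--Schwarz gives $\sum_{l,j}\norm{x_{lj}}\leq\sqrt{Jd/k}$. So the unary scales
take $O(dk^{-1/4})$ bits. This proves the length bound.

Write $\widehat\rho_r-\rho=\Delta_1+\Delta_2+\Delta_3$. Here $\Delta_1$ is the
error that would remain if the segments $x_{lj}$ were known exactly, $\Delta_2$ is
caused by the cap quantizers, and $\Delta_3$ by rounding. Each of $\Delta_2$ and
$\Delta_3$ is centered given the randomness in the earlier terms, so the three terms
are uncorrelated. Pairwise independence of the offsets gives
$\E\Delta_3^2=O(k^{-1/2}/d)$.

We use two moment bounds. Two distinct coordinates are placed in the same block by
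$\Gamma$ with probability at most $k/d$. For a Rademacher vector $\zeta$ and a
symmetric matrix $A$,
\begin{equation}
    \E(\zeta^\top A\zeta)^2\leq(\tr A)^2+2\norm A^2 .
    \label{eq:rademacher}
\end{equation}
Each row of $\sqrt dHD$ is a Rademacher vector.

\emph{The term $\Delta_1$.}
Let $S=\frac12(xy^\top+yx^\top)-\chi(xx^\top+yy^\top)$, and let $S_l$ be the $l$th
diagonal block of $(\Gamma HD)S(\Gamma HD)^\top$. Let $\Omega$ be the $k\times k$
diagonal matrix equal to $w_j-1$ on segment $j$. By \eqref{eq:harmonic},
$\sum_j\alpha_jw_j=1$, so $\tr\Omega=0$ and
$\norm\Omega^2=k(\sum_j\alpha_jw_j^2-1)$. Since $\tr S=\rho-2\chi$,
\[
    \Delta_1=\sum_l\tr(\Omega\,O_lS_lO_l^\top).
\]
Given $D$ and $\Gamma$, the summands are independent and centered. The traceless
symmetric matrices form an absolutely irreducible representation of the orthogonal
group, of dimension $(k-1)(k+2)/2\geq k^2/2$. By Schur orthogonality, summand $l$
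has variance at most $2\norm\Omega^2\norm{S_l}^2/k^2$.

The matrix $S$ has rank at most two, so the right side of \eqref{eq:rademacher} with
$A=S$ is at most $4\norm S^2$. Treating off-diagonal and diagonal entries separately
gives $\E\sum_l\norm{S_l}^2\leq(k+4)\norm S^2/d$. Therefore
\[
    \E\Delta_1=0,\qquad
    d\,\E\Delta_1^2\leq\Bigl(1+\frac4k\Bigr)\,2\norm S^2
    \Bigl(\sum_j\alpha_jw_j^2-1\Bigr).
\]

\emph{The term $\Delta_2$.}
Put $z=y-\rho x$, so that $\norm z^2=\sigma$. By \eqref{eq:cap},
\[
    \E\Delta_2^2\leq\sum_{l,j}\frac{w_j^2N_j}{k_j-1}\,
    \E\bigl[\norm{x_{lj}}^2\norm{z_{lj}}^2\bigr].
\]
Averaging over $O_l$ and using Cauchy--Schwarz bounds the last expectation by
$\frac{k_j(k_j+2)}{k(k+2)}\E[\norm{x_l}^2\norm{z_l}^2]$. The same separation into
off-diagonal and diagonal terms, with $A=(xz^\top+zx^\top)/2$ in
\eqref{eq:rademacher}, gives $\E\sum_l\norm{x_l}^2\norm{z_l}^2\leq(k+3)\sigma/d$.
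Thus
\[
    d\,\E\Delta_2^2\leq\bigl(1+O(1/k)\bigr)\,\sigma\sum_j\alpha_jw_j^2N_j .
\]

The variance bound now holds with
\[
    \Psi(r,\rho)=2\norm S^2\Bigl(\sum_j\alpha_jw_j^2-1\Bigr)
    +\sigma\sum_j\alpha_jw_j^2N_j .
\]
Applying $S$ to $x+y$ and $x-y$ shows that
$\norm S^2=(1+\rho)^2(\frac12-\chi)^2+(1-\rho)^2(\frac12+\chi)^2$, so $\Psi$ is
continuous. At $r=\rho$ this gives $2\norm S^2=\sigma\tau$, and hence
\[
    \Psi(\rho,\rho)=\sigma\Bigl(\sum_j\alpha_jw_j^2(\tau+N_j)-\tau\Bigr)
    =\sigma W_\alpha(\tau).\qedhere
\]
\end{proof}

\subsection{Layered quantizer}

The last construction, and the choice of $r$ above, use sign
projections~\cite{Cha02} as a pilot. For a standard Gaussian vector $g$, the signs of
$\langle g,x\rangle$ and $\langle g,y\rangle$ differ with probability
$\arccos(\rho)/\pi$. By Hoeffding's inequality, $p$ independent sign bits determine
$\rho$ to within $\delta$, except with probability $2e^{-\Omega(\delta^2p)}$.

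\begin{proposition}[Nondecreasing profiles]
\label{prop:layers}
If $W$ is a nondecreasing profile, then $b^*(W)\leq2\cB(W)$.
\end{proposition}

\begin{proof}
Put $\widetilde W(\sigma)=W(\sigma/(2-\sigma))$, so that
$\widetilde W(\sigma)=W(\tau(\rho))$. Fix $\eps>0$. Choose $\delta>0$ and points
$1>\sigma_1>\dots>\sigma_L>0$, with gaps at most $\delta$, that have two properties.
First, $[\sigma_L,\sigma_1]$ contains the $3\delta$-neighborhood of
$\{1-\rho^2:\eps\le\rho\le1-\eps\}$. Second, $\widetilde W$ varies by at most
$\eps/2$ on its subintervals of length $3\delta$. Set
\[
    \sigma_{L+1}=0,\qquad \Lambda_0=0,\qquad
    \Lambda_i=1/\widetilde W(\sigma_i),\qquad
    p_i=\Lambda_i-\Lambda_{i-1}\geq0 .
\]
Layer $i$ applies an independent cap quantizer with noise $1/p_i$ to $x$ in
dimension $d$, producing $\widehat x_i$. Layers with $p_i=0$ are empty. The encoder
sends a uniformly random hash of the codeword index, of length
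\[
    \left\lceil\frac d2\log_2\frac{1+\sigma_i\Lambda_i}{1+\sigma_i\Lambda_{i-1}}
    +\frac{\eps d}{2L}\right\rceil .
\]

Suppose that $\rho>0$, that $\sigma\leq\sigma_i$, and that the earlier layers are
known. We claim that layer $i$ can be recovered with probability $1-o(1/d)$. Put
\[
    z=\frac{\sqrt{1-\sigma_i}}{\sigma_i}\,y+\sum_{l<i}p_l\widehat x_l,
    \qquad A=\frac1{\sigma_i}-1+\Lambda_{i-1}.
\]
Then $\langle z,x\rangle\geq A$. The errors $\widehat x_l-x$ are independent, bounded,
and rotation invariant in $x^\perp$. With probability $1-o(1/d)$, their inner products
with each other and with $y$ are $O(d^{-1/3})$. On this event, the component of $z$
orthogonal to $x$ has squared norm at most $A+o(1)$. Consequently $\widehat x_i$ makes
an acute angle with $z$ whose squared sine is at most
\[
    1-\frac{A}{1+A}\cdot\frac{p_i}{1+p_i}+o(1)
    =\frac{1+A+p_i}{(1+A)(1+p_i)}+o(1).
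\]
The codebook of layer $i$ has at most $(1+p_i)^{d/2}2^{o(d)}$ elements, and its
rotation is independent of $z$. The expected number of its codewords in this cap is
therefore at most
\[
    \Bigl(\frac{1+A+p_i}{1+A}\Bigr)^{d/2}2^{o(d)}
    =\Bigl(\frac{1+\sigma_i\Lambda_i}{1+\sigma_i\Lambda_{i-1}}\Bigr)^{d/2}2^{o(d)} .
\]
Except with exponentially small probability, no wrong codeword in the cap has the
transmitted hash. This proves the claim. The bounded scale of each $\widehat x_i$ is
sent to precision $1/d$ with $O(\log d)$ bits, which changes all quantities by
$O(1/d)$.

The encoder appends $\lceil\sqrt d\rceil$ independent sign bits. With probability
$1-o(1/d)$, they give an estimate $\widetilde\sigma$ within $\delta$ of $\sigma$. The
decoder recovers all layers up to the last $i$ with
$\sigma_i\geq\widetilde\sigma+\delta$. On the same event
$\sigma\leq\sigma_i\leq\sigma+3\delta$. It returns
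$\Lambda_i^{-1}\sum_{l\leq i}p_l\langle y,\widehat x_l\rangle$, clipped to $[-1,1]$,
or $0$ if a step fails. By \eqref{eq:cap}, the risk is at most
$(\sigma\widetilde W(\sigma)+\eps/2+o(1))/d$.

Finally, since $\Lambda_0=\sigma_{L+1}=0$ and $\widetilde W$ is nondecreasing,
\[
    \sum_{i=1}^L\ln\frac{1+\sigma_i\Lambda_i}{1+\sigma_i\Lambda_{i-1}}
    =\sum_{i=1}^L\int_{\sigma_{i+1}}^{\sigma_i}\frac{\dd\sigma}{\sigma+1/\Lambda_i}
    \leq\int_0^1\frac{\dd\sigma}{\sigma+\widetilde W(\sigma)}
    \leq2\int_0^1\frac{\dd\tau}{\tau+W(\tau)} .
\]
The last step uses $\sigma=2\tau/(1+\tau)\geq\tau$ and
$\mathrm d\sigma/\mathrm d\tau\leq2$. For large $d$ the message has at most
$(2\cB(W)+\eps)d$ bits.
\end{proof}

\section{Proof of the main theorems}
\label{sec:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:conservation}, and part (iii) is
Proposition~\ref{prop:layers}. For part (ii), suppose that $\cB(W)<\infty$. If
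$b^*(W)=\cB(W)$, then $W$ is operator monotone by Proposition~\ref{prop:rigidity}.

Conversely, let $W$ be operator monotone and let $\eps>0$. Lemma~\ref{lem:finite}
gives a finite spectrum $\alpha$ with $\cB(W_\alpha)\leq\cB(W)+\eps/2$ and
$W_\alpha(\tau(\rho))\leq W(\tau(\rho))+\eps/2$ for $\rho\in[\eps,1-\eps]$.
Proposition~\ref{prop:ellipsoid}, applied with tolerance $\eps/2$, gives
\eqref{eq:achievable} with at most $(\cB(W)+\eps)d$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Since $1-\rho^2\leq2\tau(\rho)$, Lemma~\ref{lem:finite} gives a finite spectrum
$\alpha$ in $(0,1)$ with $\cB(W_\alpha)\leq\cB(W)+\eps/3$ and
\[
    (1-\rho^2)W_\alpha(\tau(\rho))\leq(1-\rho^2)W(\tau(\rho))+\eps/3
    \qquad(-1\le\rho\le1).
\]
Fix a constant $k$ for which the terms $o_k(1)$ and $O(k^{-1/2})$ in
Proposition~\ref{prop:fast} are at most $\eps/3$. Run Algorithm~\ref{alg:fast}, pad
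the message to a fixed length, and append $\lceil\log_2d\rceil$ independent sign
bits. The decoder computes its guess $r$ from these bits.

The guess is independent of the randomness in Algorithm~\ref{alg:fast}. Hence
$\E[\widehat\rho_r\mid r]=\rho$ and
$d\Var(\widehat\rho_r)\leq\E\Psi(r,\rho)+\eps/3$. As $d\to\infty$, $r-\rho$ tends to
zero in probability, uniformly over $x$ and $y$. Uniform continuity of $\Psi$ gives
$\E\Psi(r,\rho)\leq\Psi(\rho,\rho)+\eps/3$ for large $d$, which proves the variance
bound.

The Hadamard transform and the sign projections take $O(d\log d)$ operations. All
other work is linear in $d$, because the blocks and codebooks have constant size.
\end{proof}

\begin{corollary}[Optimal error curves]
\label{cor:examples}
\leavevmode
\begin{enumerate}
    \item[(a)] For $b>0$ and $0\leq\beta<1$, the profile $c\tau^\beta$ is achievable
    at rate $b$ if and only if $c\geq1/(4^{(1-\beta)b}-1)$. The profile $c\tau$ is not
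    achievable at any finite rate.
    \item[(b)] For $0<a\leq1$ and $N>0$, the profile $(\tau+N)/a-\tau$ has optimal rate
    $\frac a2\log_2(1+1/N)$.
    \item[(c)] Let $W$ be an operator monotone profile with $\cB(W)<\infty$. Every
    profile $W'\leq W$ with $W'\neq W$ satisfies $b^*(W')>b^*(W)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The profiles in (a) and (b) are operator monotone. For $\beta<1$,
\[
    \int_0^1\frac{\dd\tau}{\tau+c\tau^\beta}=\frac{\ln(1+1/c)}{1-\beta},
    \qquad
    \int_0^1\frac{a\dd\tau}{\tau+N}=a\ln(1+1/N),
\]
and the first integral diverges for $\beta=1$. In (c), continuity gives
$\cB(W')>\cB(W)$. All claims now follow from Theorem~\ref{thm:main}.
\end{proof}

In view of \eqref{eq:harmonic}, the profile in (b) is that of keeping a fraction $a$
of the rotated coordinates and quantizing them with noise $N$. Thus every way of
trading dimension against precision lies on the optimal frontier. Of these choices,
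only $a=1$ is available to an estimator that is linear in the query, as the following
standard volume argument shows.

\begin{proposition}[Linear estimators]
\label{prop:linear}
Suppose that $W$ is achieved at rate $b>0$ by estimators
$\widehat\rho=\langle y,\widehat x\rangle$, where $\widehat x$ depends only on the
message and the seed. Then $W(\tau)\geq1/(4^b-1)$ for every $\tau\in(0,1)$.
\end{proposition}

\begin{proof}
Let $x$ be uniform, and let $y$ be uniform subject to
$\langle x,y\rangle=\rho\in(0,1)$. Write $\widehat x_\perp$ for the component of
$\widehat x$ orthogonal to $x$. Then
\[
    \cE(\rho)\geq\rho^2\,\E\bigl(\langle\widehat x,x\rangle-1\bigr)^2
    +\frac{1-\rho^2}{d-1}\,\E\norm{\widehat x_\perp}^2 .
\]
The left side is $O(1/d)$, so $\langle\widehat x,x\rangle\to1$ in probability. For
each seed there are at most $2^{(b+o(1))d}$ possible vectors $\widehat x$. By a union
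bound over caps, the squared sine of the angle between $x$ and $\widehat x$ is at least
$4^{-b}-o(1)$ with probability $1-o(1)$. Hence
$\E\norm{\widehat x_\perp}^2\geq1/(4^b-1)-o(1)$.
\end{proof}

\begin{thebibliography}{HJMR10}
\small

\bibitem[AK17]{AK17}
N.~Alon and B.~Klartag.
Optimal compression of approximate inner products and dimension reduction.
In \emph{FOCS}, 2017.

\bibitem[BBK26]{BBK26}
K.~Balasubramanian, S.~Bhandari, and S.~P. Kasiviswanathan.
Query-dependent reading for quantized inner-product estimation: A minimax separation.
arXiv:2610.24890, 2026.

\bibitem[Cha02]{Cha02}
M.~Charikar.
Similarity estimation techniques from rounding algorithms.
In \emph{STOC}, 2002.

\bibitem[FIK$^+$26]{FIKKP26}
Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, and B.~Prokhorov.
DASHQuant: Provable quantization with a single randomized Hadamard transform.
arXiv:2605.13810, 2026.

\bibitem[GL24]{GL24}
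J.~Gao and C.~Long.
RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for
approximate nearest neighbor search.
In \emph{SIGMOD}, 2024.

\bibitem[GSL$^+$20]{ScaNN}
R.~Guo, P.~Sun, E.~Lindgren, Q.~Geng, D.~Simcha, F.~Chern, and S.~Kumar.
Accelerating large-scale inference with anisotropic vector quantization.
In \emph{ICML}, 2020.

\bibitem[GSV05]{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Trans. Inform. Theory}, 51(4), 2005.

\bibitem[HB85]{HB85}
C.~Heegard and T.~Berger.
Rate distortion when side information may be absent.
\emph{IEEE Trans. Inform. Theory}, 31(6), 1985.

\bibitem[HJMR10]{HJMR10}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan.
The communication complexity of correlation.
\emph{IEEE Trans. Inform. Theory}, 56(1), 2010.

\bibitem[HK95]{HK95}
C.~Houdr\'e and A.~Kagan.
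Variance inequalities for functions of Gaussian variables.
\emph{J. Theoret. Probab.}, 8, 1995.

\bibitem[HLPS19]{HLPS19}
U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz.
Communication complexity of estimating correlations.
In \emph{STOC}, 2019.

\bibitem[HS19]{HS19}
U.~Hadar and O.~Shayevitz.
Distributed estimation of Gaussian correlations.
\emph{IEEE Trans. Inform. Theory}, 65(9), 2019.

\bibitem[LHC06]{LHC06}
P.~Li, T.~Hastie, and K.~Church.
Improving random projections using marginal information.
In \emph{COLT}, 2006.

\bibitem[LMS14]{LMS14}
P.~Li, M.~Mitzenmacher, and A.~Shrivastava.
Coding for random projections.
In \emph{ICML}, 2014.

\bibitem[LMW26]{LMW26}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff.
Pairwise-independent dithering for single-stage Hadamard quantization.
arXiv:2608.02564, 2026.

\bibitem[L\"ow34]{Low34}
K.~L\"owner.
\"Uber monotone Matrixfunktionen.
\emph{Math. Z.}, 38, 1934.

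\bibitem[Sim19]{Sim19}
B.~Simon.
\emph{Loewner's Theorem on Monotone Matrix Functions}.
Springer, 2019.

\bibitem[SSR22]{SSR22}
M.~Safaryan, E.~Shulgin, and P.~Richt\'arik.
Uncertainty principle for communication compression in distributed and federated
learning and the search for an optimal compressor.
\emph{Inf. Inference}, 11(2), 2022.

\bibitem[SSV12]{SSV12}
R.~Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions: Theory and Applications}.
De Gruyter, second edition, 2012.

\bibitem[VBP$^+$21]{DRIVE}
S.~Vargaftik, R.~Ben Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and
M.~Mitzenmacher.
DRIVE: One-bit distributed mean estimation.
In \emph{NeurIPS}, 2021.

\bibitem[VBP$^+$22]{EDEN}
S.~Vargaftik, R.~Ben Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and
M.~Mitzenmacher.
EDEN: Communication-efficient and robust distributed mean estimation for federated
learning.
In \emph{ICML}, 2022.

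\bibitem[Wyn67]{Wyn67}
A.~D. Wyner.
Random packings and coverings of the unit $n$-sphere.
\emph{Bell System Tech. J.}, 46(9), 1967.

\bibitem[WZ76]{WZ76}
A.~D. Wyner and J.~Ziv.
The rate-distortion function for source coding with side information at the decoder.
\emph{IEEE Trans. Inform. Theory}, 22(1), 1976.

\bibitem[ZB88]{ZB88}
Z.~Zhang and T.~Berger.
Estimation via compressed information.
\emph{IEEE Trans. Inform. Theory}, 34(2), 1988.

\bibitem[ZDHM25]{ZDHM25}
A.~Zandieh, M.~Daliri, M.~Hadian, and V.~Mirrokni.
TurboQuant: Online vector quantization with near-optimal distortion rate.
arXiv:2504.19874, 2025.

\end{thebibliography}

\end{document}
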